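# Learning Bounded Treewidth Bayesian Networks under Misspecification: A Polylogarithmic Bicriteria Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns a bounded-treewidth Bayesian network from samples of an arbitrary distribution on $n$ categorical variables. Suppose that some network of treewidth $w$, possibly with hidden variables, is within Kullback–Leibler divergence $\delta n$ of the distribution. The algorithm then returns a fully observed network of treewidth $O(w/\delta)$ within divergence $O(\delta\log^5(w/\delta))\,n$. For fixed $w$, $\delta$ and number of states, it uses polynomial time and $O(\log n)$ samples. It needs no faithfulness, positivity or degree assumption. If the comparison network is fully observed, a variant keeps the treewidth at $w$ by adding hidden variables. We also show that, unless NP = RP, the best divergence per variable cannot be matched within every additive constant, even with treewidth $n^{0.99}$.

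## 1 Introduction

We study the learning of bounded-treewidth Bayesian networks when the data need not come from such a network. The treewidth bound is imposed to make inference tractable, so one expects it to cost some fit at every variable. The natural question is whether an efficient learner can keep this cost small whenever some network of small treewidth does.

For trees the answer is known. The algorithm of Chow and Liu (1968) finds the best tree for any distribution, and Bhattacharyya et al. (2021) give its sample complexity. From treewidth two on, exact optimization is NP-hard (Srebro, 2001; Korhonen and Parviainen, 2013).

Karger and Srebro (2001) obtain a fraction $1/(8^w w!(w+1)!)$ of the optimal gain in likelihood over the empty network. This allows a large divergence even when a perfect network exists. Srebro (2001) therefore raises the problem of approximating the divergence itself, for distributions that are close to having small treewidth.

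Narasimhan and Bilmes (2004) learn distributions that factorize exactly over a strongly connected model of bounded treewidth, given estimates of the entropies of arbitrary sets. Chechetka and Guestrin (2007) need only entropies of small sets. Both guarantees assume sufficiently strong dependencies, and both analyses lose factors polynomial in $n$. Bhattacharyya et al. (2024) allow an arbitrary distribution, but beyond trees they need a given chordal skeleton or a moral graph with a small vertex cover.

Scanagatta et al. (2016, 2018) reach thousands of variables by growing a $k$-tree one variable at a time. The first of these papers introduces the algorithms k-G and k-A\*, and evaluates them by the *W-score*, the relative loss of score against the best network of unbounded treewidth. With unlimited data and parent sets, the W-score of a network is its divergence from the true distribution divided by the entropy. No bound on it is known for these methods.

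Our first contribution is a guarantee on this loss, measured per variable. If some network of treewidth $w$ has divergence at most $\delta n$, we find a network of treewidth less than $2(w+1)/\delta$ with divergence

$$O\big(\delta\log^5(w/\delta)\big)\,n .$$

The factor lost is independent of $n$ and only polylogarithmic in $w$. The comparison network may have any number of hidden variables, with the same bound $q$ on the number of states. It can thus be a latent tree, or a hidden Markov model whose order is unknown. For fixed $w,q,\delta$ the time is polynomial and $O(\log n)$ samples suffice. The exponents are large, and we do not propose the algorithm as a practical replacement for k-G.

Our second contribution concerns the form of the output. It belongs to the search space of k-A\* for *every* order of the variables. If the comparison network is fully observed, we can instead return a network of treewidth $w$ with hidden variables.

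Finally, we prove two lower bounds. When the comparison network has hidden variables and the output has none, our treewidth is optimal up to the polylogarithmic factor, for $w\ge2$. Moreover, some increase in divergence is unavoidable unless NP = RP.

The algorithm rounds a linear program over small sets of variables. It uses the random partitions of Călinescu et al. (2005) and the correlated sampling of Kleinberg and Tardos (2002). Logarithmic guarantees are known for cutting a *graph* into small pieces (Lee, 2019). Entropy is harder, since information can be shared by many variables or be visible only in a large set of them. Our analysis can be read as a stability theorem for Shearer's inequality. Earlier stability results (Ellis et al., 2016; Jakhar et al., 2025) deduce approximate independence of single variables from a cover that separates them, whereas we have to construct the nearly independent blocks.

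## 2 Structural learning

Let $P$ be a distribution on variables indexed by $V=\{1,\dots,n\}$, each with at most $q$ states. We observe $N$ independent samples from $P$. For sets of variables we write $H(A)$, $H(A|Z)$ and $I(A;B|Z)$ for entropies and mutual information under $P$. These quantities and all divergences are in base $q$, so that $H(A)\le|A|$.

A network may contain finitely many hidden variables with at most $q$ states. If $Q$ is its marginal on $V$, its *loss* is $\mathrm{KL}(P\|Q)/n$. We denote by $\mathrm{OPT}_w$ the infimum of the loss over networks of treewidth at most $w$.

For a partition $\mathcal D$ of $V$, let

$$\mathrm{TC}(\mathcal D)=\sum_{D\in\mathcal D}H(D)-H(V).$$

This is the divergence from $P$ to the product of its marginals on the blocks of $\mathcal D$.

### 2.1 Treewidth and $k$-trees

A $k$-tree is built from a $(k+1)$-clique by repeatedly joining a new vertex to a $k$-clique. A DAG has treewidth at most $k$ if its moral graph is a subgraph of a $k$-tree.

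Let $\Pi_v$ be the parent set of $v$, and call $\Pi_v\cup\{v\}$ its *family*. A DAG is *$w$-incremental* if, in some order of the variables, every parent set has size at most $w$ and is empty or contained in the family of an earlier variable. Such a DAG has treewidth at most $w$. Conversely, the joint distribution of a network of treewidth at most $w$ factorizes over a $w$-incremental DAG: triangulate the moral graph and reverse a perfect elimination order (Lauritzen, 1996).

We first reduce the problem to finding a partition. Sharan et al. (2018) use a similar argument for sequences in a known order.

**Lemma 1.** *Let $Q$ be the marginal on $V$ of a network of treewidth at most $w$, and let $b\ge1$ be an integer. There is a partition $\mathcal G$ of $V$ into blocks of size less than $2b$ with*

$$\mathrm{TC}(\mathcal G)\le \mathrm{KL}(P\|Q)+(w+1)n/b .$$

*It can be computed in polynomial time from a tree decomposition of width $w$.*

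*Proof.* Take the network to be $w$-incremental. Form a rooted tree by attaching each variable to an earlier one whose family contains its parent set. Variables without parents are attached to an extra root, whose family is empty.

While at least $b$ observed variables remain, choose a deepest node $u$ with at least $b$ observed proper descendants. Each child subtree of $u$ contains at most $b$ observed variables. Remove a union $G$ of child subtrees containing between $b$ and $2b-1$ observed variables, and let $B_G$ be the family of $u$. There are at most $n/b$ such removals. The remaining variables form a last group, with $B_G=\emptyset$.

List the groups in reverse order of removal, and let $Y_G$ be the union of the groups before $G$. Then $B_G\subseteq Y_G$, and all parents of variables in $G$ lie in $G\cup B_G$.

We may assume that $\mathrm{KL}(P\|Q)$ is finite. Extend $P$ to the hidden variables using their conditional distribution given $V$ in the network. This does not change the divergence. The network is a product of conditional distributions of $G$ given $B_G$, so

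$$\sum_G I(G;Y_G|B_G)=\sum_G\big[H(G|B_G)-H(G|Y_G)\big]\le \mathrm{KL}(P\|Q).$$

Let $\mathcal G$ consist of the nonempty sets $G\cap V$. Then

$$\mathrm{TC}(\mathcal G)=\sum_G I(G\cap V;Y_G\cap V)\le\sum_G\big[H(B_G)+I(G;Y_G|B_G)\big].$$

Since $|B_G|\le w+1$, the claim follows. ∎

### 2.2 Fractional partitions

A *polymatroid* is a nondecreasing submodular function $F$ on the subsets of $V$ with $F(\emptyset)=0$. Entropy is a polymatroid. If $F$ is a polymatroid, so is $F(\cdot|Z)=F(\cdot\cup Z)-F(Z)$.

A *fractional partition* gives weights $x_S\ge0$ to nonempty sets so that $\sum_{S\ni v}x_S=1$ for every $v$. Given $x$, define

$$\Phi_F(A)=\sum_S x_S F(S\cap A)-F(A).$$

The next lemma is a standard form of Shearer's inequality (Chung et al., 1986; Madiman and Tetali, 2010).

**Lemma 2.** *For every polymatroid $F$ and every $A\subseteq V$, we have $0\le\Phi_F(A)\le\Phi_F(V)$.*

*Proof.* We have $\Phi_F(\emptyset)=0$. Adding a new element $v$ to $A$ increases $\Phi_F(A)$ by $\sum_{S\ni v}x_S[F(v|S\cap A)-F(v|A)]\ge0$. ∎

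### 2.3 Candidate sets identification

Fix $w\ge1$ and $0<\delta\le1/2$. By at most doubling $\delta$, we may assume that $1/\delta$ is an integer. Put

$$L=\frac{2(w+1)}{\delta},\qquad s=2L+\frac{2L^2}{\delta},\qquad \xi=\frac{\delta}{10L},\qquad \lambda=\ln\frac L\delta .$$

All constants in $O(\cdot)$ below are absolute.

**Estimation.** Choose $\alpha=q^{-O(s)}$ small enough that $q^s\alpha\log_q(1/\alpha)\le\xi/2$ and $\log_q(1+\alpha q^s)\le\xi$. Call the sample *good* if every configuration of at most $s$ variables has empirical frequency within $\alpha$ of its probability. By Hoeffding's inequality and a union bound, $N=q^{O(s)}\log n$ samples are good with probability at least $0.9$.

For $|A|\le s$, let $\hat H(A)$ be the empirical entropy rounded to the nearest multiple of $\xi$. Define $\hat H(\cdot|\cdot)$ and $\hat I$ from it by the usual formulas. Let $\hat Q_A$ be obtained by adding $\alpha$ to each empirical frequency on $A$ and normalizing. For a good sample,

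$$|\hat H(A)-H(A)|\le\xi,\qquad \mathrm{KL}(P_A\|\hat Q_A)\le\xi. \tag{1}$$

The first bound holds because each term of the entropy changes by at most $\alpha\log_q(1/\alpha)$. The second holds because $\hat Q_A\ge P_A/(1+\alpha q^s)$.

**Linear program.** We minimize $\sum_S x_S\hat H(S)$ over fractional partitions by sets of size at most $L$, subject to

$$\sum_{S\ni c}x_S\,\hat I(A\cap S;A\setminus S\,|\,Z)\le\sum_S x_S\hat H(A\cap S|Z)-\hat H(A|Z)+\delta \tag{2}$$

for all $c\in V$ and all sets $A,Z$ with $|A|\le2L$ and $|Z|\le2L^2/\delta$.

To see the purpose of (2), take $L+1$ copies of a fair bit and give weight $1/L$ to each set of $L$ copies. Then $\Phi_H(V)=1/L$, although every partition into blocks of size at most $L$ has $\mathrm{TC}\ge1$. Constraint (2) excludes this solution.

**Lemma 3.** *If the sample is good, every partition into blocks of size at most $L$ is feasible, and every feasible $x$ satisfies*

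$$\sum_{S\ni c}x_S\, I(A\cap S;A\setminus S\,|\,Z)\le\sum_S x_S H(A\cap S|Z)- H(A|Z)+2\delta \tag{3}$$

*for the same $c,A,Z$. If also $\mathrm{OPT}_w\le\delta$, an optimal $x$ satisfies*

$$\Phi_H(V)\le3\delta n. \tag{4}$$

*Proof.* Sets disjoint from $A$ contribute zero to (2), and the other sets have total weight at most $|A|$. Replacing the estimates by true values therefore changes the difference of the two sides by at most $(4L+6)\xi\le\delta$. This proves (3).

For a partition, let $S_0$ be the block containing $c$. Subadditivity gives

$$
\begin{aligned}
I(A\cap S_0;A\setminus S_0|Z)&=H(A\cap S_0|Z)+H(A\setminus S_0|Z)-H(A|Z)\\
&\le\sum_{S}H(A\cap S|Z)-H(A|Z),
\end{aligned}
$$

where the sum is over the blocks. Hence the partition satisfies (2).

Apply Lemma 1 with $b=L/2$. As there are finitely many partitions, a feasible one has $\mathrm{TC}\le n\,\mathrm{OPT}_w+\delta n\le2\delta n$. The objective of any fractional partition is estimated within $\xi n$. Thus $\Phi_H(V)\le2\delta n+2\xi n\le 3\delta n$. ∎

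## 3 Incremental structure optimization

We now round $x$ to a partition. Define

$$d(u,v)=1-\sum_{S\ni u,v}x_S=\frac12\sum_S x_S\,|1_S(u)-1_S(v)| .$$

This is a pseudometric with values in $[0,1]$. Since all sets have size at most $L$,

$$\sum_u\big(1-d(u,v)\big)\le L\quad\text{for every }v. \tag{5}$$

Let $p=1/\sum_S x_S$, so that $1/n\le p\le1$. A *draw* is a random set that equals $S$ with probability $px_S$. It contains each variable with probability $p$.

**Initialization.** Sample a uniformly random order of the variables and an independent uniform radius $\tau\in[0,1/2]$. The *center* of $v$ is the first variable in the order within distance $\tau$ of $v$. Variables with the same center form an *atom*. The center $c_K$ of an atom $K$ need not belong to $K$. By (5), $|K|\le2L$.

**Block addition.** Let $M=\lceil2\ln(1/\delta)/p\rceil$ and $T=pM$, so that $1\le T=O(\lambda)$. Take independent draws $S_1,\dots,S_M$. At step $i$, form a block $D_i$ from the unassigned variables $v$ such that $S_i$ contains both $v$ and its center.

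Let $R$ be the set of variables unassigned at the end. Each step assigns a remaining variable with probability at least $p/2$, so

$$\mathbb E|R|\le e^{-T/2}n\le\delta n .$$

The partition $\mathcal D$ consists of the nonempty blocks $D_i$ and the singletons of $R$.

**Output.** Put a complete DAG on each block $D$ of $\mathcal D$, with distribution $\hat Q_D$. The resulting network has treewidth at most $L-1$.

For the analysis, let $C$ be the union of a random set of atoms, each included independently with probability $1/2$. Put

$$\sigma=\mathbb E\,H(C)-\tfrac12H(V).$$

We first show that $\sigma$ is small. We then show that the blocks are nearly independent given $C$, and finally we remove the conditioning. Throughout Sections 3.1 and 3.2, $x$ is a fractional partition by sets of size at most $L$ that satisfies (3) and (4).

### 3.1 Analysis of the atoms

We say that $U$ *splits* $A$ if both $A\cap U$ and $A\setminus U$ are nonempty. The next lemma is the usual analysis of the partition of Călinescu et al. (2005).

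**Lemma 4.** *Let $\beta=2(1+\ln 4L)$. Then $C$ splits any fixed set $A$ with probability at most $\beta\,\mathrm{diam}(A)$.*

*Proof.* Let $\rho=\mathrm{diam}(A)$. We may assume $\rho\le1/4$, as otherwise $\beta\rho>1$. Variables within distance $1/2$ of $A$ lie within $3/4$ of a fixed member of $A$. By (5) there are at most $4L$ of them. List them as $c_1,c_2,\dots$ by increasing distance from $A$.

If $A$ is not contained in an atom, the first variable in the order within distance $\tau$ of $A$ fails to reach all of $A$. For this variable to be $c_j$, we need $d(c_j,A)\le\tau<d(c_j,A)+\rho$, and $c_j$ must precede $c_1,\dots,c_{j-1}$. These independent events have joint probability at most $2\rho/j$. Summing over $j$ proves the lemma. ∎

The next step transfers this geometric property to entropy. Call a polymatroid $F$ *additive* over a partition $\mathcal A$ if $F(U)=\sum_{A\in\mathcal A}F(U\cap A)$ for all $U$. For a set $S$, define

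$$F^S(U)=F(U\cap S)+F(U|S).$$

This is a polymatroid with $F^S(V)=F(V)$, and submodularity gives $F^S\le F$. It is additive over $\{S,V\setminus S\}$, and over every partition over which $F$ is additive. It is therefore additive over their common refinement.

**Lemma 5.** *Let $F$ be additive over $\mathcal A$, let $U$ be fixed, and let $S$ be a draw. Then*

$$F(U)-\mathbb E\,F^S(U)\le p\sum_{A\in\mathcal A:\ U\text{ splits }A}\Phi_F(A).$$

*Proof.* The contribution of $A$ to $F(U)-F^S(U)$ is

$$F(S\cap A)-F(S\cap U\cap A)-F(S\cap A\,|\,U\cap A).$$

This is zero unless $U$ splits $A$. Multiply by $x_S$ and sum over $S$. The first term gives $F(A)+\Phi_F(A)$. By Lemma 2, the two subtracted terms give at least $F(U\cap A)$ and $F(A|U\cap A)$, whose sum is $F(A)$. ∎

**Lemma 6.** *We have $\sigma=O(\lambda^3\delta n)$.*

*Proof.* Let $m=\lceil1/(p\delta)\rceil$, and take fresh draws $S'_1,\dots,S'_m$, independent of $C$. Set $H_0=H$ and $H_i=H_{i-1}^{S'_i}$. Let $\mathcal A_i$ be the partition of $V$ into *cells* according to membership in $S'_1,\dots,S'_i$.

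Then $H_i$ is additive over $\mathcal A_i$, with $H_i\le H$ and $H_i(V)=H(V)$. By (4),

$$\sum_{A\in\mathcal A_i}\Phi_{H_i}(A)=\Phi_{H_i}(V)\le3\delta n,\qquad 0\le\Phi_{H_i}(A)\le|A|. \tag{6}$$

We claim that the cells shrink quickly. Put $t_i=pi\le2/\delta$ and $\rho_i=3\lambda/t_i$, with $\rho_0=\infty$. Call $v$ *loose* at step $i$ if its cell contains some $u$ with $d(u,v)>\rho_i$. This is possible only if $t_i>3\lambda$.

If $v$ is loose, there are two cases. Either no draw contains $v$, or for some such $u$ one draw contains both $u$ and $v$ and none of the other $i-1$ draws separates them. A draw contains both with probability $p(1-d(u,v))$ and separates them with probability $2p\,d(u,v)$. Using (5) and $p(i-1)\ge t_i/2$, we get

$$\Pr[v\text{ is loose}]\le e^{-t_i}+t_iL\,e^{-\rho_it_i}\le\Big(\frac\delta L\Big)^3\Big(1+\frac{2L}\delta\Big)\le\delta^2 .$$

A cell of diameter greater than $2\rho_i$ consists entirely of loose variables. Such cells thus have expected total size at most $\delta^2n$. By Lemma 4, any other cell is split by $C$ with probability at most $2\beta\rho_i$.

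Apply Lemma 5 with $U=C$ and average over $C$. By (6),

$$\mathbb E\,H_i(C)-\mathbb E\,H_{i+1}(C)\le p\Big(3\delta n\min\{1,6\beta\lambda/t_i\}+\delta^2n\Big).$$

Comparison with an integral gives

$$\sum_{i<m}p\min\{1,6\beta\lambda/t_i\}\le2+6\beta\lambda\ln(2/\delta).$$

Since $\beta=O(\lambda)$ and $pm\le 2/\delta$, it follows that $\mathbb E\,H(C)-\mathbb E\,H_m(C)=O(\lambda^3\delta n)$.

Finally, consider the contribution of a cell $A\in\mathcal A_m$ to $H_m(C)$. It is $H_m(A)$ if $A\subseteq C$, which has probability at most $1/2$. It is at most $|A|$ if $C$ splits $A$, and zero otherwise. As $\rho_m\le3\lambda\delta$,

$$\mathbb E\,H_m(C)\le\tfrac12H(V)+(6\beta\lambda\delta+\delta^2)n .$$

Adding the two bounds proves the lemma. ∎

### 3.2 Analysis of the blocks

Put $h_v=H(v|\{1,\dots,v-1\})\in[0,1]$ and $h(A)=\sum_{v\in A}h_v$. Define the *excess* $\mathrm{ex}(A)=H(A)-h(A)$. It is submodular, and the chain rule shows that it is nonnegative and that $h(V)=H(V)$. Hence

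$$\sigma=\mathbb E\,\mathrm{ex}(C)\ge0,\qquad \mathrm{TC}(\mathcal D)=\sum_{D\in\mathcal D}\mathrm{ex}(D).$$

**Lemma 7.** *We have $\mathbb E\sum_{i}H(D_i|C)\le\frac12H(V)+T(2\sigma+6\delta n)$.*

*Proof.* Fix the atoms and $C$, and let $K$ be an atom outside $C$. We first replace $C$ by a small subset $Z_K$. Start from $Z_K=\emptyset$. While some set $S$ of size at most $L$ has $I(K;S\cap C|Z_K)>\delta$, add $S\cap C$ to $Z_K$.

Each addition lowers $H(K|Z_K)$ by more than $\delta$, and $H(K)\le2L$. Thus $|Z_K|\le2L^2/\delta$. At the end, $H(S\cap K|Z_K)\le H(S\cap K|S\cap C)+\delta$ for every $S$. The sets meeting $K$ have total weight at most $|K|$, so

$$\sum_Sx_SH(S\cap K|Z_K)\le\sum_Sx_SH(S\cap K|S\cap C)+\delta|K|. \tag{7}$$

Let $R_i$ be the part of $K$ unassigned after step $i$, with $R_0=K$. If $c_K\notin S_i$, then $D_i\cap K$ is empty. Otherwise $D_i\cap K\subseteq K\cap S_i$ and $R_i\subseteq K\setminus S_i$. In both cases,

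$$H(D_i\cap K|Z_K)+H(R_i|Z_K)-H(R_{i-1}|Z_K)\le 1_{S_i}(c_K)\,I(K\cap S_i;K\setminus S_i|Z_K).$$

Sum over $i$ and average over the draws, which are independent of $Z_K$. Using (3) and then (7),

$$\mathbb E\sum_iH(D_i\cap K|Z_K)\le T\Big(\sum_Sx_SH(S\cap K|S\cap C)+3\delta|K|\Big)-(T-1)H(K|Z_K). \tag{8}$$

We now sum (8) over the atoms outside $C$ and average over the atoms and $C$. Since $Z_K\subseteq C$, subadditivity shows that the left side is at least $\mathbb E\sum_iH(D_i|C)$. In the same way,

$$\mathbb E\sum_{K\not\subseteq C}H(K|Z_K)\ge\mathbb E\,H(V|C)=\tfrac12H(V)-\sigma .$$

For the remaining term, reversing the fair coin of the atom $K$ gives

$$\mathbb E\sum_{K\not\subseteq C}H(S\cap K|S\cap C)=\mathbb E\sum_{K\subseteq C}H\big(S\cap K\,|\,(S\cap C)\setminus K\big)\le\mathbb E\,H(S\cap C),$$

where the inequality follows from the chain rule. By Lemma 2 and (4), $\sum_Sx_SH(S\cap C)\le H(C)+3\delta n$. Altogether,

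$$\mathbb E\sum_iH(D_i|C)\le T\big(\tfrac12H(V)+\sigma+6\delta n\big)-(T-1)\big(\tfrac12H(V)-\sigma\big),$$

which implies the claim. ∎

It remains to remove the conditioning. We cannot simply pay for $C$, since it contains half of the variables. Instead we recover each block as an intersection of larger sets, built from independent copies of $C$.

**Theorem 1.** *If a fractional partition by sets of size at most $L$ satisfies (3) and (4), the rounding gives $\mathbb E\,\mathrm{TC}(\mathcal D)=O(\lambda^5\delta n)$.*

*Proof.* Since the excess is nonnegative and submodular, $\mathrm{ex}(A\cap B)\le\mathrm{ex}(A)+\mathrm{ex}(B)$. Also $\mathrm{ex}(A)\le\mathrm{ex}(B)+|B\setminus A|$ whenever $A\subseteq B$.

Fix the atoms and the draws. Let $r=\lceil\log_2(1/\delta)\rceil$, and let $C_1,\dots,C_r$ be independent copies of $C$ on these atoms. The intersection of the sets $D_i\cup(S_i\cap C_j)$, for $j=1,\dots,r$, contains $D_i$. In expectation it has at most $\delta|S_i|$ further elements. Therefore

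$$\mathrm{ex}(D_i)\le r\,\mathbb E_C\,\mathrm{ex}\big(D_i\cup(S_i\cap C)\big)+\delta|S_i|. \tag{9}$$

Because $D_i\subseteq S_i$, submodularity gives

$$H(S_i)-H\big(D_i\cup(S_i\cap C)\big)\ge H(S_i|D_i\cup C)=H(S_i|C)-H(D_i|C).$$

It follows that

$$\mathrm{ex}\big(D_i\cup(S_i\cap C)\big)\le\big[H(D_i|C)-h(D_i\setminus C)\big]+\big[H(S_i)-H(S_i|C)-h(S_i\cap C)\big]. \tag{10}$$

We sum (10) over $i$ and take expectations. We have

$$\mathbb E\sum_ih(D_i\setminus C)=\tfrac12\mathbb E\,h(V\setminus R)\ge\tfrac12H(V)-\delta n .$$

By Lemma 7, the first brackets thus contribute at most $T(2\sigma+7\delta n)$.

The draws are independent of $C$. For fixed $C$, (4) and Lemma 2 applied to $H(\cdot|C)$ give

$$
\begin{aligned}
\sum_Sx_S\big[H(S)-H(S|C)-h(S\cap C)\big]&\le H(V)+3\delta n-H(V|C)-h(C)\\
&=\mathrm{ex}(C)+3\delta n .
\end{aligned}
$$

The second brackets therefore contribute at most $T(\sigma+3\delta n)$.

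Finally, $\mathbb E\sum_i|S_i|=Tn$, and each singleton of $R$ has excess at most one. By (9),

$$\mathbb E\,\mathrm{TC}(\mathcal D)\le rT(3\sigma+10\delta n)+(T+1)\delta n .$$

Both $r$ and $T$ are $O(\lambda)$, so Lemma 6 completes the proof. ∎

### 3.3 The learning guarantee

**Theorem 2.** *Given $w\ge1$, $q\ge2$ and $0<\delta\le1/2$, the algorithm uses $q^{O(w^2/\delta^3)}\log n$ samples and $(nq)^{O(w^2/\delta^3)}$ time. It returns a network without hidden variables, of treewidth less than $2(w+1)/\delta$. For every $P$ with $\mathrm{OPT}_w\le\delta$, with probability at least $2/3$ this network has loss*

$$O\big(\delta\log^5(w/\delta)\big).$$

*Proof.* We have $s=O(w^2/\delta^3)$, and the linear program has $n^{O(s)}$ variables and constraints. This gives the bounds on time and samples. If the program is infeasible, we return the empty DAG.

With probability at least $0.9$ the sample is good, and then Lemma 3 gives (3) and (4). By Theorem 1 and Markov's inequality, $\mathrm{TC}(\mathcal D)=O(\lambda^5\delta n)$ with conditional probability at least $0.8$. By (1), the divergence of the output is

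$$\mathrm{TC}(\mathcal D)+\sum_{D\in\mathcal D}\mathrm{KL}(P_D\|\hat Q_D)\le\mathrm{TC}(\mathcal D)+\xi n .$$

Finally, $\lambda=O(\log(w/\delta))$. ∎

The amount of misspecification need not be known.

**Corollary 1.** *Given $0<\varepsilon\le1/2$, let $\delta^*=\max\{\mathrm{OPT}_w,\varepsilon\}$. For every $P$, one obtains loss $O(\delta^*\log^5(2w/\delta^*))$ with probability at least $2/3$, within the treewidth, time and sample bounds of Theorem 2 for $\delta=\varepsilon$.*

*Proof.* Run the algorithm for each $\delta\in\{1/2,1/4,\dots\}$ with $\delta\ge\varepsilon$. Use in all runs the estimates required by the smallest value. Keep the partition that minimizes $\sum_D\hat H(D)$. On a good sample, its loss exceeds that of any other run by $O(\varepsilon)$. If $\delta^*\le1/2$, one run has $\delta^*\le\delta<2\delta^*$, and Theorem 2 applies. Otherwise the bound follows from $\mathrm{TC}(\mathcal D)\le n$. ∎

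### 3.4 Space of learnable DAGs

Given an order, k-A\* searches the following space. The first $k+1$ variables form the initial clique of a $k$-tree. Each later variable is joined to an existing $k$-clique and takes its parents within it. Scanagatta et al. (2016) note that this excludes some DAGs of treewidth $k$, such as inverted trees. Our guarantee survives this restriction, whatever the order.

**Corollary 2.** *Let $k=L-1<n$. For every order of the variables, the distribution returned in Theorem 2 is represented by a DAG in the search space of k-A\* for that order.*

*Proof.* Give each variable, as parents, the earlier members of its block. There are at most $k$ of them. By induction they form a clique of the current $k$-tree. They are therefore contained in a $k$-clique, to which we join the variable. ∎

If hidden variables are acceptable in the output, the treewidth need not increase.

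**Corollary 3.** *Suppose that a network without hidden variables, of treewidth at most $w$, has loss at most $\delta$. With the time, samples and success probability of Theorem 2, one can find a network of treewidth at most $w$, with $O(nw/\delta)$ hidden variables and loss $O(\delta\log^5(w/\delta))$.*

*Proof.* Assume that the sample is good. A *piece* for $S$ is a DAG of treewidth at most $w$ on a set $W$ with $S\subseteq W\subseteq V$ and $|W|\le2L$. Give each variable the conditional table obtained from $\hat Q$ on its family. Define the cost of the piece as $\sum_{v\in W}(\hat H(v|\Pi_v)+3\xi)$.

By (1) and the chain rule for divergence, this cost is at least the cross-entropy of the piece under $P$. It is also at most $\sum_{v\in W}H(v|\Pi_v)+\delta$. Let $\mathrm{cost}(S)$ be the least cost of a piece for $S$, and let $Q^S$ be the marginal of that piece on $S$. Then

$$\mathrm{cost}(S)\ge H(S)+\mathrm{KL}(P_S\|Q^S). \tag{11}$$

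Replace the objective of the linear program by $\sum_Sx_S\,\mathrm{cost}(S)$. Apply the construction of Lemma 1, with $b=L/2$, to the comparison network. A complete DAG on $B_G$, followed by the variables of $G$ with their parents, is $w$-incremental and hence a piece for $G$. The total cost of these pieces is at most

$$\sum_{v\in V}H(v|\Pi_v)+2\delta n\le H(V)+3\delta n .$$

By (11) and Lemma 2, an optimal $x$ therefore satisfies (4) and $\sum_Sx_S\mathrm{KL}(P_S\|Q^S)\le3\delta n$. It satisfies (3) by Lemma 3.

Round $x$ as before. For each nonempty $D_i$, take the piece of $S_i$ and replace its variables outside $D_i$ by fresh hidden copies. Give the singletons of $R$ their distributions $\hat Q$. These networks are disjoint, so their union has treewidth at most $w$ and at most $2Ln$ hidden variables. Its divergence is at most

$$\mathrm{TC}(\mathcal D)+\sum_i\mathrm{KL}(P_{S_i}\|Q^{S_i})+\xi n .$$

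The middle term has expectation at most $3T\delta n$. Theorem 1 and Markov's inequality finish the proof. ∎

## 4 Lower bounds

### 4.1 Treewidth of the output

The following example shows that, for $w\ge2$ and small $\delta$, the treewidth in Theorem 2 can be reduced by at most a factor $O(\log^5(w/\delta))$.

**Proposition 1.** *Let $2\le w\le k$, and let $n$ be a multiple of $\ell=5(k+1)$. There is a distribution on $n$ binary variables with $\mathrm{OPT}_w=0$ for which every network of treewidth at most $k$ without hidden variables has loss at least $(w-1)/\ell$.*

*Proof.* Take a random binary matrix with $w-1$ rows and $\ell$ columns. The expected number of nontrivial row combinations of weight at most $\ell/5$ is less than $2^{0.2\ell}\,2^{-0.27\ell}<1$. Fix a matrix with no such combination. Let $P$ consist of $n/\ell$ independent uniform vectors from its kernel.

Any $k+1$ variables are independent and uniform. Thus a fully observed network with at most $k$ parents per variable has cross-entropy at least $n$, while $H(V)=n-(w-1)n/\ell$.

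On the other hand, introduce the running values of the $w-1$ parities as hidden bits. For each observed variable, update these bits one at a time, and require the final values to be zero. These constraints have a path decomposition with bags of size $w+1$. The joint distribution is therefore that of a network of treewidth at most $w$. ∎

### 4.2 Divergence of the output

For trees, the Chow–Liu algorithm matches the best fully observed network within any additive constant. No such guarantee holds for all treewidths, even with a very wide output.

**Theorem 3.** *There are constants $w$ and $\gamma>0$ such that the following holds for $q=4$ and every fixed $0<\eta<1$. Unless NP = RP, no polynomial-time learner returns, for every $P$ and with probability $2/3$, a network of loss at most $\mathrm{OPT}_w+\gamma$ together with a tree decomposition of width at most $n^{1-\eta}$. The learner may use hidden variables.*

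*Proof.* Maximum independent set is APX-hard in cubic graphs (Alimonti and Kann, 2000). Hence there is $\zeta>0$ for which the following task is NP-hard: given a cubic graph $G$ with $m$ vertices and independence number $a$, find an independent set of size at least $a-\zeta m$.

Fix a degree $g$ with $15/\sqrt g\le\zeta$ for which Lubotzky et al. (1988) construct non-bipartite Ramanujan graphs. Let $E$ be such a graph on $\nu$ vertices. By the expander mixing lemma, the number of adjacent pairs in any product $Y\times Y'$ differs from $g|Y||Y'|/\nu$ by at most $2\sqrt{g|Y||Y'|}$.

Let $\Gamma$ be the graph in which $(u,j)$ and $(u',j')$ are adjacent when $uu'$ is an edge of $G$ and $jj'$ is an edge of $E$. It is $3g$-regular and has $n=3gm\nu/2$ edges. Put

$$w=3g-1,\qquad\gamma=\frac{\zeta}{12g},\qquad b=\Big\lceil\frac{n^{1-\eta}+1}{\gamma}\Big\rceil .$$

Choose $\nu$ polynomial in $m$ and large enough that $\nu\ge2b\sqrt g$.

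The variables are the edges of $\Gamma$. Each consists of two bits, one for each endpoint. Let $P$ be uniform subject to even parity at every vertex; it is easy to sample. Given a partition of the variables, call a vertex *intact* if all its edges lie in one block. In base $4$, $\mathrm{TC}$ is half the number of vertices that are not intact.

The graph $\Gamma$ has an independent set of size $a\nu$. The edge sets of its vertices are disjoint blocks of size $w+1$, so $n\,\mathrm{OPT}_w\le(m-a)\nu/2$. Suppose that the learner succeeds. Lemma 1, applied to its output, gives blocks of size less than $2b$ with $\mathrm{TC}\le(m-a)\nu/2+2\gamma n$. Let $y_u$ be the fraction of the vertices $(u,j)$ that are intact. Then

$$\sum_uy_u\ge a-4\gamma n/\nu=a-\zeta m/2 .$$

We count the edges between intact vertices in two ways. Adjacent intact vertices belong to the same block, and each block has at most $2b$ intact vertices. Suppose that a block has $z_u$ intact vertices over $u$. For an edge $uu'$ of $G$, mixing bounds the number of corresponding edges among them by

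$$\big(2bg/\nu+2\sqrt g\big)\sqrt{z_uz_{u'}}\le\tfrac32\sqrt g\,(z_u+z_{u'}).$$

As $G$ is cubic, the total over all blocks is at most $\frac92\sqrt g\,m\nu$. Applied to all intact vertices at once, mixing gives the lower bound $g\nu\sum_{uu'}y_uy_{u'}-3\sqrt g\,m\nu$, where the sum is over the edges of $G$. Therefore

$$\sum_{uu'}y_uy_{u'}\le\frac{15m}{2\sqrt g}\le\frac{\zeta m}2 .$$

Select each $u$ independently with probability $y_u$, and delete one endpoint of every selected edge. This gives an independent set of expected size at least $a-\zeta m$. The method of conditional expectations finds one at least that large. Thus NP $\subseteq$ BPP, which implies NP = RP. ∎

## 5 Conclusion

Whenever a network of treewidth $w$ fits a distribution within $\delta$ per variable, a network of treewidth $O(w/\delta)$ that fits within $O(\delta\log^5(w/\delta))$ can be learned. For fixed $w$, $q$ and $\delta$, this takes polynomial time and a number of samples logarithmic in the number of variables. The guarantee holds against networks with hidden variables, and it is attained inside the incremental search space of any variable order.

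Two gaps remain. Theorem 3 excludes an arbitrarily small increase in loss, but not a constant factor, so the best factor is still undetermined. Also, the exponent of our running time depends on $\delta$. Reducing it to $O(w)$, the order needed to list all parent sets, would bring the guarantee closer to the data sets on which k-G is used.
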